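\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{ntheorem}
\theoremseparator{:}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{nonumberplain}
\theorembodyfont{\normalfont}
\newtheorem{proof}{Proof}
\usepackage{hyperref}
\newcommand{\method}{\textbf{\texttt{CORE}}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[2]{\lvert #1\rangle\langle #2\rvert}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Square-Root Law for Exact Unlearning of Quantum Data Without Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training on quantum states consumes them, so the ability to forget a state must be paid for in copies before any deletion is requested. Classical shadows provide this ability at a cost exponential in the light cone of the circuit. We determine the worst-case cost for arbitrary circuits as a function of the number $M$ of possible requests. We propose \underline{Co}unterfactual \underline{Re}training (\method{}), which answers any of the requests with a model distributed exactly as a retrained one. It multiplies the copies spent on training by $O(\sqrt M)$, for every depth, loss, and shot-based optimizer. We prove that $\Omega(\sqrt M)$ copies are necessary for every learner and every collective measurement, even for a quantum neural network that has a strongly convex objective and can be trained from $O(1)$ copies. If the answer may be $\delta$-far from retraining, the cost for this network stays $\Theta(\sqrt M)$ up to $\delta=M^{-1/4}$ and is $\Theta(\delta^{-2}\log M)$ for $\delta\ge M^{-1/5}$. With single-copy measurements it is $\Theta(M)$. The method rests on a new bound for joint measurability: $C$ copies reproduce any $M$ binary measurements exactly at visibility $C/(C+\sqrt M)$, and in general $C/\sqrt M$ cannot be exceeded.
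\end{abstract}

\begin{IEEEkeywords}
Machine unlearning, quantum federated learning, copy complexity, joint measurability, shadow tomography.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A learning system forgets part of its data exactly if its model afterwards has the distribution of a model trained without that part~\cite{Ginart,Bourtoule}. With classical data this can always be done by storing the data and retraining, and theory asks how much time or memory can be saved~\cite{Ghazi,Radic}. Ding, Huang, and Xing~\cite{Ding} observed that this fallback disappears when a quantum neural network (QNN) is trained on states from quantum sensors. By the time a request arrives, both the deleted and the retained states have been measured. They asked for the smallest number of copies per state that must be set aside so that later requests can be served.

Their method, SHADE, stores a classical shadow~\cite{HKP} of every state and applies one Newton step. Its copy bound grows as $4^{|\Lambda|}$ in the size of the light cone $\Lambda$, so it is affordable for circuits that a classical computer can evaluate. Its guarantee is a parameter distance under strong convexity, and no lower bound is given. Shadow tomography~\cite{Aaronson} avoids the light cone. It estimates $M$ given observables from $O(\sqrt M)$ copies by successive weak measurements~\cite{Sinha,COPW}, and even from $\mathrm{polylog}\,M$ copies~\cite{JHL,Grewal,Li}. However, the error of each estimate depends on which other observables were measured. In training, those observables were chosen with the help of the deleted data, so the errors can reveal these data. Exact statistics are the subject of multi-copy joint measurability~\cite{Carmeli}. On one copy, the visibility at which any $M$ binary measurements are compatible is $1/\sqrt M$~\cite{Kunjwal,Bluhm}. On $C$ copies, the general bound that we know of comes from cloning and tends to $C/M$ in high dimension~\cite{Tendick}. At constant visibility it saves nothing over training $M$ models separately.

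Two observations lead to the answer. First, the disturbance caused by a weak measurement is a known map. We can randomize all later observables so that this map becomes a scalar factor, which carries no information about what was measured before. Second, a measurement of $o(\sqrt M)$ copies cannot respond to a small signal in each of $M$ unrelated directions. Shadow tomography tolerates such a blind spot. Exact unlearning does not, because the deleted data may determine where the blind spot lies.

We turn the first observation into Counterfactual Retraining (\method{}). It runs one training branch for each possible request and lets all branches share $\lceil\sqrt M\rceil$ copies per shot. We turn the second into a lower bound that applies to every scheme, whatever its training algorithm.

We prove the following results.
\begin{itemize}
\item The visibility at which any $M$ binary measurements can be performed jointly on $C$ copies lies between $C/(C+\sqrt M)$ and $C/\sqrt M$ (Theorem~\ref{thm:joint}). The bounds agree to leading order when $C=o(\sqrt M)$.
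\item \method{} unlearns exactly with a factor $O(\sqrt M)$ in copies. It has explicit circuits and needs neither convexity nor a small light cone (Corollary~\ref{cor:exact}).
\item For any $M$ node deletions of which none contains another, there is a well-conditioned QNN on which every scheme with leakage $\delta$ needs $\Omega(\delta^{-2}\log(1+\delta^2\sqrt M))$ copies (Theorem~\ref{thm:lower}). This is tight for exact unlearning, and within a factor $O(\log M)$ for every $\delta$.
\item On the same QNN, measuring one copy at a time costs $\Theta(M)$ copies (Proposition~\ref{prop:single}).
\end{itemize}

\section{System Model and Problem Formulation}
\label{sec:system}

\subsection{System Model}

We use the setting of~\cite{Ding}. A server is linked classically to nodes that together hold a dataset $\cD$ of pure states $\ket{\psi_i}$ with labels $y_i\in\{\pm1\}$. A QNN is a circuit $U(\bt)$ of fixed gates and $P$ Pauli rotations, one for each parameter, together with an observable $O$ on a few qubits with $\|O\|\le1$. Its output and its objective on $\cD'\subseteq\cD$ are
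\begin{align}
f(\psi;\bt)&=\bra{\psi}U^\dagger(\bt)\,O\,U(\bt)\ket{\psi},\label{eq:output}\\
L(\bt;\cD')&=\sum_{(\psi,y)\in\cD'}\ell\bigl(f(\psi;\bt),y\bigr)+\frac{\mu}{2}\|\bt\|^2.\label{eq:objective}
\end{align}

A \emph{shot} of an observable $O'$ with $\|O'\|\le1$ at \emph{visibility} $\eta$ is a random sign with mean $\eta\bra{\psi}O'\ket{\psi}$. A \emph{shot-based learner} follows a fixed schedule of $T$ shots, at most $s$ of them on any one state. It chooses each observable, and finally the model, from the labels, its own coins, and the earlier outcomes. On a subset of the data it skips the missing states and does not see their labels. Federated parameter-shift training is shot-based for any loss and any update rule. An ideal device has $\eta=1$. Flipping each outcome with probability $1/4$ gives $\eta=1/2$, and twice the flipped outcome is still an unbiased estimate. Four times as many shots then restore the original variance bound.

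A \emph{reflection} is a Hermitian operator whose square is $I$. For an operator $X$ on one copy, $X^{(c)}$ acts on copy $c$, and $\bar X=\frac1C\sum_{c=1}^CX^{(c)}$.

\subsection{Problem Formulation}

The possible requests $F_1,\dots,F_M$ are sets of positions in $\cD$, and they are known during training. For example, withdrawals of $k$ out of $K$ nodes give $M=\binom Kk$. A \emph{scheme} receives the labels and $S$ copies of every state, measures them, and keeps a classical record. On request $F_j$ it computes a model $\bt^{\rm u}_j$ from the record alone. Here $S$ counts all copies, whether they serve training or the record. Unless stated otherwise, the measurement is arbitrary and the record may have any size.

Let $\bt^{\rm r}_j$ minimize $L(\cdot;\cD\setminus F_j)$. We ask for
\begin{equation}
\begin{split}
(\mathrm P):\;\min\;\;&S\\
\mathrm{s.t.}\;\;&(\mathrm C_1):\;\Pr\bigl[\|\bt^{\rm u}_j-\bt^{\rm r}_j\|\le\varepsilon\bigr]\ge 9/10,\\
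&(\mathrm C_2):\;\mathrm{TV}\bigl(\bt^{\rm u}_j,\,Q_j(\cD\setminus F_j)\bigr)\le\delta,
\end{split}
\end{equation}
for every $j$ and every dataset that the problem admits. Constraint $(\mathrm C_1)$ is the accuracy requirement of~\cite{Ding}. In $(\mathrm C_2)$, TV is the total variation distance and $Q_j$ is any distribution determined by the retained data. The designer may choose $Q_j$, so a lower bound for $(\mathrm P)$ holds for every notion of retraining. We call $\delta$ the \emph{leakage} and write $S^\star(\delta)$ for the optimum. Exact unlearning is $\delta=0$, and $\delta=1$ leaves only $(\mathrm C_1)$.

\section{\texorpdfstring{\method{}}{CORE}: Counterfactual Retraining}
\label{sec:method}

\method{} maintains $M$ branches of a shot-based learner, where branch $j$ trains on $\cD\setminus F_j$. At every shot the branches ask for observables $O_1,\dots,O_M$ on the same state, and these need not commute. The first two modules below answer all of them from $C$ fresh copies. The third serves the request.

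Fix $0<\eta\le C/(C+\sqrt M)$. Set $r_j=\sqrt{1-(j-1)(1-\eta)/M}$ for $1\le j\le M+1$, and for $j\le M$ set
\begin{equation}
a_j=\frac{\eta}{r_j},\qquad\gamma_j=\frac{r_{j+1}}{r_j},\qquad p_j=\frac{1-\gamma_j}{2}.
\label{eq:parameters}
\end{equation}
Measurement $j$ will have strength $a_j$, and $r_j$ will be the fraction of the signal that reaches it. Since $r_j^2\ge\eta$, we have $a_j^2\le\eta<1$.

\subsection{Weak Measurement with Uniform Disturbance}
\label{subsec:weak}

Step $j$ measures a reflection $B_j$. Let $\Pi_k$ project onto the eigenspace of $\bar B_j$ with eigenvalue $x_k=2k/C-1$, for $0\le k\le C$. Put $\Delta_k=\frac12[\arcsin(a_jx_{k+1})-\arcsin(a_jx_k)]$. The mean value theorem and $\eta/(1-\eta)\le C/\sqrt M$ give
\[
\Delta_k^2\le\frac{a_j^2}{C^2(1-\eta)}\le\frac{1-\eta}{Mr_j^2}=1-\gamma_j^2 .
\]
Hence $\cos\Delta_k\ge\gamma_j$, and we can choose phases $\phi_0,\dots,\phi_C$ with $\cos(\phi_{k+1}-\phi_k)\cos\Delta_k=\gamma_j$. The node applies the instrument with Kraus operators
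\begin{equation}
V_{z,\omega}=\frac12\sum_{k=0}^{C}e^{i\omega\phi_k}\sqrt{1+za_jx_k}\;\Pi_k,\quad z,\omega\in\{\pm1\}.
\label{eq:kraus}
\end{equation}
It reports $z_j=z$ and passes the copies to step $j+1$. Since $\sum_\omega V_{z,\omega}^\dagger V_{z,\omega}=(I+za_j\bar B_j)/2$, the mean of $z_j$ is the current expectation of $a_j\bar B_j$. Reusing copies for weak measurements of averages is the approach of~\cite{Sinha,COPW}. The phases make the disturbance the same for every $k$, which lets us cancel it exactly.

\subsection{Cancellation of Earlier Measurements}
\label{subsec:cancel}

The node chooses $B_j$ with fresh classical randomness. It draws $u$ uniformly from $[-1,1]$ and starts from the reflection $X=\mathrm{sign}(O_j-uI)$, whose mean is $O_j$. Then, for $i=1,\dots,j-1$ in this order, it makes the replacement
\begin{equation}
X\;\leftarrow\;-B_iXB_i\quad\text{with probability }p_i .
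\label{eq:cancel}
\end{equation}
The result is the reflection $B_j$. Signed sampling of an inverse channel is known as probabilistic error cancellation~\cite{Temme}. We apply it to the disturbance caused by the other branches.

\subsection{Branch Training and Erasure}
\label{subsec:erase}

Branch $j$ receives $z_j$ as the outcome of its shot. If the state belongs to $F_j$, the branch submits $O_j=0$ and ignores the outcome. The nodes upload one message per branch, and the server updates one model per branch. When $F_j$ is requested, the server releases model $j$, and all parties erase everything except the transcript of branch $j$.

The deployed model is trained on $s$ further copies of its own. Given the data it is independent of the branches, so the request may depend on it. For several successive requests, the $k$th is answered from a separate bank of branches, with its own copies and one branch per possible cumulative forget set. Given the data, each bank is independent of all earlier releases, so the guarantee below holds for every release even under adaptive requests. We make no such claim for the joint contents of banks that have not yet been used.

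\section{Theoretical Analysis}
\label{sec:analysis}

\subsection{Upper Bounds}

Define $\Phi_j(X)=(1-p_j)X+p_jB_jXB_j$.

\begin{proposition}\label{prop:back}
For every one-copy operator $X$, the instrument of step $j$ satisfies $\sum_{z,\omega}V_{z,\omega}^\dagger X^{(c)}V_{z,\omega}=\Phi_j(X)^{(c)}$.
\end{proposition}

\begin{proof}
Write $X=X_++X_-$ with $X_\pm=(X\pm B_jXB_j)/2$, so that $\Phi_j(X)=X_++\gamma_jX_-$. The operator $X_+^{(c)}$ commutes with every $\Pi_k$ and is left unchanged. The operator $X_-^{(c)}$ flips the eigenvalue of $B_j^{(c)}$, so its only nonzero blocks connect $\Pi_k$ with $\Pi_{k+1}$. By Eq.~\eqref{eq:kraus}, each such block is multiplied by
\[
\cos(\phi_{k+1}-\phi_k)\sum_{z=\pm1}\tfrac12\sqrt{(1+za_jx_k)(1+za_jx_{k+1})}.
\]
The sum equals $\cos\Delta_k$, because $\sqrt{(1\pm\sin\beta)/2}$ are the cosine and sine of $\pi/4-\beta/2$ for $|\beta|\le\pi/2$. The factor is therefore $\gamma_j$.
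\end{proof}

\begin{theorem}\label{thm:joint}
Let $O_1,\dots,O_M$ be observables of norm at most one in any finite dimension. For $0<\eta\le C/(C+\sqrt M)$, the measurement of Sections~\ref{subsec:weak} and~\ref{subsec:cancel} on $\rho^{\otimes C}$ returns signs with
\begin{equation}
\E z_j=\eta\,\Tr[O_j\rho]\quad\text{for all $j$ and all states $\rho$.}
\label{eq:exact}
\end{equation}
Conversely, suppose that the $O_j$ are reflections and that some measurement on $C$ copies returns signs satisfying Eq.~\eqref{eq:exact} for all pure states. Then
\begin{equation}
\eta\le\frac CM\max_{z\in\{\pm1\}^M}\Bigl\|\sum_jz_jO_j\Bigr\|,
\label{eq:converse}
\end{equation}
and the right side is $C/\sqrt M$ when the $O_j$ anticommute pairwise.
\end{theorem}

\begin{proof}
Averaging over the earlier outcomes and applying Proposition~\ref{prop:back} to each earlier step gives
\[
\E[z_j\mid B_1,\dots,B_j]=a_j\Tr\bigl[\rho\,\Phi_1\cdots\Phi_{j-1}(B_j)\bigr].
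\]
Let $\Psi_i(X)=(1-p_i)X-p_iB_iXB_i$. By Eq.~\eqref{eq:cancel},
\[
\E[B_j\mid B_1,\dots,B_{j-1}]=\Psi_{j-1}\cdots\Psi_1(O_j).
\]
Since $B_i^2=I$, we have $\Phi_i\Psi_i(X)=((1-p_i)^2-p_i^2)X=\gamma_iX$. The maps cancel in pairs from the middle, and $\E z_j=a_j\gamma_1\cdots\gamma_{j-1}\Tr[O_j\rho]=a_jr_j\Tr[O_j\rho]$. This is Eq.~\eqref{eq:exact}.

For the converse, let $\{E_z\}$ be the POVM, put $Z_j=\sum_zz_jE_z$, and let $\Pi$ project onto the symmetric subspace. The operators $\ketbra\psi\psi^{\otimes C}$ span all operators on that subspace, and $\bar O_j$ commutes with $\Pi$. Thus $\Pi Z_j\Pi=\eta\bar O_j\Pi$. The state $\Pi/\Tr\Pi$ is the Haar average of $\ketbra\psi\psi^{\otimes C}$, and on each such state $\bar O_j^2$ has expectation $\frac1C+\frac{C-1}{C}\bra\psi O_j\ket\psi^2\ge\frac1C$. Hence
\[
\frac{\eta M}{C}\Tr\Pi\le\sum_j\Tr[Z_j\bar O_j\Pi]=\sum_z\Tr\Bigl[E_z\sum_jz_j\bar O_j\Pi\Bigr].
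\]
The right side is at most $\max_z\|\sum_jz_jO_j\|\,\Tr\Pi$. For anticommuting reflections, $(\sum_jz_jO_j)^2=MI$.
\end{proof}

\begin{corollary}\label{cor:exact}
Take any shot-based learner with $\eta=1/2$ and any $M$ requests. With $s\lceil\sqrt M\rceil$ copies per state, the whole transcript of branch $j$ of \method{} has exactly the distribution of the learner run on $\cD\setminus F_j$, for every $j$. For a QNN, a shot takes $O(M^{3/2})$ calls to the circuit and its inverse in expectation.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:joint} applies with $C=\lceil\sqrt M\rceil$. Condition on the histories of all branches before a shot on $\psi$. The observables are then fixed and the copies are fresh, so $z_j$ is a sign with mean $\frac12\bra\psi O_j\ket\psi$. The mean determines the law of a sign, and $O_j$ is determined by branch $j$ alone. The same law therefore holds conditionally on that branch's history, and induction over the shots gives the first claim.

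For $O_j=U^\dagger OU$, the starting reflection is $U^\dagger\mathrm{sign}(O-uI)U$. Up to sign, $B_j$ is a product of starting reflections. Its expected length $l_j$ satisfies $l_j=1+2\sum_{i<j}p_il_i$, so $l_j=\prod_{i<j}(2-\gamma_i)\le1/r_j\le\sqrt2$. To implement Eq.~\eqref{eq:kraus}, compute $k$ into a counter with $O(C)$ controlled uses of $B_j$, apply the phase, rotate and measure one qubit, and uncompute the counter. The total is $O(MC)$ calls.
\end{proof}

Allowing leakage changes the dependence on $M$. We use the bounded-bias estimator of Jeronimo, Huang, and Liu~\cite[Sec.~5.4]{JHL}. For $M\ge2$ operators $0\preceq E_j\preceq I$ and $0<\beta\le1$, it measures $O(\beta^{-2}\log M)$ copies of any state $\rho$ and returns a vector in $[0,1]^M$ whose $j$th entry has mean within $\beta$ of $\Tr[E_j\rho]$.

\begin{proposition}\label{prop:leak}
For $M\ge2$ and $0<\delta\le1$, a total of $O(sT^2\delta^{-2}\log M)$ copies per state brings every branch of a shot-based learner within total variation $\delta$ of retraining.
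\end{proposition}

\begin{proof}
At each shot, apply the estimator to $E_j=(I+\eta O_j)/2$ with $\beta=\delta/T$, and use its $j$th entry as the probability of $z_j=1$. Given the past, this shot can be coupled to a true one except with probability $\beta$. Sum over the $T$ shots.
\end{proof}

The gap can be exponential even for small circuits. Let the presence or absence of $2n$ nodes select one of the $4^n$ Pauli strings, and let the learner output one shot of that string at $\eta=1/2$ on the $n$-qubit state of a further node. The Frobenius norm gives $\|\sum_jz_jO_j\|\le8^{n/2}$. By Eq.~\eqref{eq:converse}, reproducing this learner exactly needs $2^{n/2-1}$ copies, whereas $O(n/\delta^2)$ suffice with leakage $\delta$. This argument concerns one prescribed learner, however. It leaves open that a better learner could forget more cheaply, which we now rule out in the worst case.

\subsection{A Hard Network}

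Let $F_1,\dots,F_M\subseteq\{1,\dots,K\}$ be $M\ge2$ sets of nodes, none containing another. We add a node $0$ that is never deleted. It holds the only unknown state, the \emph{probe}, with label $+1$. The labels at the other nodes determine which observable of the probe matters.

\emph{Keys.} Let $d$ be the power of two in $[M,2M)$. Every $d\times d$ unitary is a product of $O(d^2)$ two-level rotations and phases in a fixed pattern~\cite{Reck}. A \emph{key} $\kappa$ lists their angles to $O(\log M)$ bits and defines a unitary $U_\kappa$. A \emph{random key} is obtained by rounding a Haar-random unitary, with error at most $1/M$ in operator norm. Each key defines the traceless reflection
\[
R_\kappa=\ketbra01\otimes U_\kappa+\ketbra10\otimes U_\kappa^\dagger .
\]
The probe $\psi$ lies in $\mathbb C^{d^2}\otimes\mathbb C^{2d}$, which we view as $d^2$ \emph{blocks}. Request $j$ has one key $\kappa_{j,b}$ for each block $b$, and we put
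\begin{equation}
O_j=\sum_{b=1}^{d^2}\ketbra bb\otimes R_{\kappa_{j,b}},\qquad v_j=\bra\psi O_j\ket\psi.
\label{eq:hard}
\end{equation}

\emph{Shares.} The list $(\kappa_{j,b})_b$ is the XOR of shares, one at each node of $\{1,\dots,K\}\setminus F_j$. After $F_j$ is deleted, all shares of list $j$ remain. Every other list $j'$ has lost a share, since $F_j\setminus F_{j'}$ is nonempty. Write all share bits as signs $y_\alpha$ with $1\le\alpha\le N_1$.

\emph{Network.} Let $N_2$ be a sufficiently large constant multiple of $N_1$. The parameters are $\theta_0$ and $\bt'=(\theta_{\alpha,l})$ for $\alpha\le N_1$ and $l\le N_2$. For each $(\alpha,l)$, the owner of bit $\alpha$ holds an \emph{anchor}, a fixed and known basis state with label $y_\alpha$. An index register distinguishes the anchors from one another and from the probe. Each parameter rotates its own work qubit from $\ket0$ about the $Y$ axis. Read in the $X$ basis, these qubits give independent signs $x_0$ and $x_{\alpha,l}$ with means $\sin\theta_0$ and $\sin\theta_{\alpha,l}$. On anchor $(\alpha,l)$ the network outputs $x_{\alpha,l}$.

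Take $\ell=(f-y)^2/2$ and $\mu=12$. Let $\vartheta(v)$ minimize $(v\sin\theta-1)^2/2+6\theta^2$ for $|v|\le1$, and put $\lambda=\sin\vartheta(1)>0$. Fix smooth functions $q_{-1},q_0,q_1\ge0$ that sum to one, with $q_w=1$ within $\lambda/3$ of $w\lambda$. On the probe, the network forms the averages $\bar x_\alpha$ over $l$ and independently draws $w_\alpha\in\{-1,0,1\}$ with probabilities $q_{w_\alpha}(\bar x_\alpha)$. It reads $w_\alpha$ as share bit $\alpha$, with $0$ meaning absent. Let $O(w)$ be the reflection in Eq.~\eqref{eq:hard} built from the first list with no absent bit, or $I$ if there is none. The network measures $O(w)$ and outputs the result times $x_0$. Hence
\[
f(\psi;\bt)=\Gamma(\bt')\sin\theta_0,\qquad\Gamma(\bt')=\E\bra\psi O(w)\ket\psi .
\]
Everything after the rotations is a fixed circuit followed by a measurement of one qubit. This is a QNN of the form of Eq.~\eqref{eq:output}, of size polynomial in $M$ and $K$. The \emph{hard problem} admits all share bits and all probes, and it has $\varepsilon=1/100$.

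\begin{proposition}\label{prop:network}
The hard problem has three properties.
\begin{enumerate}
\item On every subset of the data, $6I\preceq\nabla^2L\preceq18I$ on all of $\mathbb R^P$.
\item If $|v_j|\ge1/4$, then $\theta_0$ has the sign of $v_j$ for every $\bt$ within $\varepsilon$ of $\bt^{\rm r}_j$.
\item Given $\cD\setminus F_j$, a learner with $O(1)$ shots at $\eta=1/2$ finds $\bt^{\rm r}_j$ within $\varepsilon$ with probability at least $19/20$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\xi=10^{-3}$ and $\chi(\mathbf u)=\sum_w\bra\psi O(w)\ket\psi\prod_\alpha q_{w_\alpha}(u_\alpha)$. The first and second partial derivatives of $\chi$ are bounded by an absolute constant, since the undifferentiated factors are probabilities. The function $\Gamma=\E\chi(\bar x)$ is multilinear in the means $\sin\theta_{\alpha,l}$. Its derivative in one mean is an averaged difference of $\chi$ at step $2/N_2$, and so is $O(1/N_2)$. Its derivative in two distinct means is likewise $O(1/N_2^2)$. There are $N_1N_2$ variables, so $\|\nabla\Gamma\|=O(\sqrt{N_1/N_2})$ and $\|\nabla^2\Gamma\|=O(N_1/N_2)$. By the choice of $N_2$, both are at most $\xi$.

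The loss of the probe thus has a Hessian of norm at most $(1+\xi)^2+2(1+2\xi)\le4$. The anchors add a diagonal matrix with entries $\cos2\theta_{\alpha,l}+y_\alpha\sin\theta_{\alpha,l}$, of norm at most $2$. With $\mu=12$, this proves 1).

Set $\tilde\theta_{\alpha,l}=y_\alpha\vartheta(1)$ for the anchors retained after $F_j$, and $\tilde\theta_{\alpha,l}=0$ for the others. At $\tilde\bt'$, Hoeffding's inequality shows that $w$ reports every bit and every absence correctly, except with probability $2N_1e^{-N_2\lambda^2/18}\le\xi/2$. Hence $|\Gamma(\tilde\bt')-v_j|\le\xi$. At $\tilde\bt=(\vartheta(v_j),\tilde\bt')$, the gradient of the retained objective has norm at most $2\xi$ in $\bt'$, where only the probe contributes, and at most $3\xi$ in $\theta_0$. By 1), $\|\bt^{\rm r}_j-\tilde\bt\|\le\xi$.

The stationarity condition $12\vartheta=v\cos\vartheta\,(1-v\sin\vartheta)$ gives $|\vartheta|\le1/6$. It then shows that $\vartheta(v)$ has the sign of $v$ and that $|\vartheta(v)|\ge|v|/15$. Since $1/60>\varepsilon+\xi$, we obtain 2). Implicit differentiation gives $|\vartheta'|\le1/3$. For 3), the learner computes $\tilde\bt'$ and $O_j$ from its labels, uses $O(1)$ shots to find $\hat v\in[-1,1]$ within $1/100$ of $v_j$ with probability $19/20$, and outputs $(\vartheta(\hat v),\tilde\bt')$.
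\end{proof}

\subsection{Lower Bounds for Every Scheme}

We need one result on random matrices, due to Haagerup and Thorbj{\o}rnsen~\cite[Thm.~3.3]{HT}. Let $G_1,\dots,G_M$ be independent $d\times d$ matrices with independent centered complex Gaussian entries of variance $1/d$. Let $A_1,\dots,A_M$ be Hermitian with $\sum_jA_j^2\preceq I$, and put $G_A=\sum_jA_j\otimes G_j$. Then
\begin{equation}
\E\exp(xG_A^\dagger G_A)\preceq e^{4x+4x^2/d}I\quad\text{for }0\le x\le d/2.
\label{eq:HT}
\end{equation}

\begin{proposition}\label{prop:norm}
Let $\cA$ be a finite set of $M$-tuples of Hermitian $D\times D$ matrices with $\sum_jA_j^2\preceq I$, and suppose that $\ln(|\cA|Dd)\le3d$. The reflections $R_1,\dots,R_M$ of independent random keys satisfy
\[
\E\max_{A\in\cA}\Bigl\|\sum_jA_j\otimes R_j\Bigr\|\le6.
\]
\end{proposition}

\begin{proof}
The norm equals $\|\sum_jA_j\otimes U_{\kappa_j}\|$. Replacing each $U_{\kappa_j}$ by the Haar unitary $\tilde U_j$ that it rounds changes the norm by at most $1$. Realize $\tilde U_j$ by the polar decomposition $G_j=\tilde U_j|G_j|$. The two factors are independent, and $\E|G_j|=cI$ by unitary invariance. The second and fourth moments of a uniformly chosen singular value of $G_j$ are $1$ and $2$, so H\"older's inequality gives $c\ge1/\sqrt2$. By Jensen's inequality,
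\[
\E\max_A\Bigl\|\sum_jA_j\otimes\tilde U_j\Bigr\|\le\sqrt2\,\E\max_A\|G_A\|.
\]
Taking traces in Eq.~\eqref{eq:HT} at $x=d/2$ and summing over $\cA$ gives $\E\max_A\|G_A\|^2\le\frac2d\ln(|\cA|Dd\,e^{3d})\le12$. Finally, $1+\sqrt{24}<6$.
\end{proof}

For $u,t\in[-1,1]$ we now draw a dataset and a request. The index $J$ of the request is uniform. Each block is independently \emph{common} or \emph{private}, with equal probability.
\begin{itemize}
\item A common block uses one random key for all $j$. It receives an independent sign $\sigma_b$ with mean $u$.
\item A private block uses $M$ independent random keys. It receives an independent sign $\sigma_b$ with mean $t$.
\end{itemize}
The shares are uniform subject to the keys. The probe is
\begin{equation}
\ket\psi=\frac1d\sum_be^{i\varphi_b}\ket b\ket{e_b},
\label{eq:probe}
\end{equation}
where the phases are uniform, $e_b$ is a uniform unit vector in the $\sigma_b$-eigenspace of $R_{\kappa_{J,b}}$, and these choices are independent. Then $v_J$ is the average of the $\sigma_b$.

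Fix a scheme. Its record is classical, so its answers to all $M$ requests can be computed in one run. Let $z_j\in\{\pm1\}$ be the sign of the coordinate $\theta_0$ of $\bt^{\rm u}_j$, and define $h(u,t)=\E z_J$. The next proposition shows that every scheme is nearly blind to a small bias in the private blocks.

\begin{proposition}\label{prop:blind}
If $S\le\sqrt M$, then for all $u,t\in[-1,1]$,
\begin{equation}
|h(u,t)-h(u,0)|\le\frac{12S|t|\,e^{St^2/2}}{\sqrt M}+\frac{S^2}{M^2}.
\label{eq:blind}
\end{equation}
\end{proposition}

\begin{proof}
The anchors are known, so the scheme is a measurement of $\psi^{\otimes S}$ that depends on the labels. Averaging over the phases in Eq.~\eqref{eq:probe} turns $\psi^{\otimes S}$ into a mixture indexed by a multiset of blocks, distributed as $S$ independent uniform draws. A block repeats with probability at most $S^2/(2d^2)$, which contributes at most $S^2/M^2$ to the difference. For distinct blocks $b_1<\dots<b_S$, the component is
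\[
\frac1{\sqrt{S!}}\sum_\pi\bigotimes_{c=1}^S\ket{b_{\pi(c)}}\ket{e_{b_{\pi(c)}}},
\]
with $\pi$ ranging over permutations. This is the image of $\bigotimes_c\ket{e_{b_c}}$ under an isometry that depends only on the blocks.

Fix the distinct blocks and their types, and let $k\le S$ of them be private. The reflections $R_{j,c}$ of these blocks, for $j\le M$ and $c\le k$, come from independent random keys. Given all keys and shares, $J$ is still uniform. The registers of the common blocks are in a state that depends on neither $J$ nor $t$, and we absorb them and the isometry into the measurement. What remains is a POVM $\{E_z\}_{z\in\{\pm1\}^M}$ applied to $\bigotimes_{c\le k}(I+tR_{J,c})/(2d)$. It may depend on all keys and shares, but not on $J$ or $t$.

Let $\tau$ denote the normalized trace, and put $H_{j,c}=\bigotimes_{c'<c}(I+tR_{j,c'})$. Telescoping the tensor product writes the conditional difference between $t$ and $0$ as
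\begin{equation}
\frac tM\sum_{c=1}^k\sum_z\tau\Bigl[E_z\sum_jz_jH_{j,c}\otimes R_{j,c}\otimes I\Bigr].
\label{eq:telescope}
\end{equation}
Fix $c$. Since the reflections are traceless, the number $\nu=(\sum_j\tau[H_{j,c}^2])^{1/2}$ equals $\sqrt{M(1+t^2)^{c-1}}\le\sqrt M e^{St^2/2}$. Define
\[
W=\nu I+\frac1\nu\sum_jH_{j,c}^2,\qquad A_j=W^{-1/2}H_{j,c}W^{-1/2}.
\]
Then $\tau[W]=2\nu$. Because $W^{-1}\preceq I/\nu$, we have $\sum_jH_{j,c}W^{-1}H_{j,c}\preceq W$, that is, $\sum_jA_j^2\preceq I$.

The $A_j$ depend only on the keys of the blocks before $c$, so they are independent of $R_{1,c},\dots,R_{M,c}$. Apply Proposition~\ref{prop:norm} to the $2^M$ tuples $(z_jA_j)_j$. Its condition holds since $M\ln2+\sqrt d\ln(2d)\le3d$. Thus $N=\max_z\|\sum_jz_jA_j\otimes R_{j,c}\|$ has $\E N\le6$. For all $z$ at once,
\[
-N\,W\otimes I\preceq\sum_jz_jH_{j,c}\otimes R_{j,c}\preceq N\,W\otimes I .
\]
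As $E_z\succeq0$ and $\sum_zE_z=I$, the sum over $z$ in Eq.~\eqref{eq:telescope} has absolute value at most $N\tau[W]=2\nu N$, however the POVM depends on the keys. Taking expectations and summing over $c$ gives the first term of Eq.~\eqref{eq:blind}.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. For any $M\ge2$ sets of nodes of which none contains another, and any $0<\delta\le1$, the hard problem satisfies
\begin{equation}
\frac{c_1\ln(1+\delta^2\sqrt M)}{\delta^2}\le S^\star(\delta)\le c_2\min\Bigl\{\sqrt M,\frac{\ln M}{\delta^2}\Bigr\}.
\label{eq:main}
\end{equation}
For exact unlearning, $c_1\sqrt M\le S^\star(0)\le c_2\sqrt M$.
\end{theorem}

\begin{proof}
For the upper bounds, take the learner of Proposition~\ref{prop:network}. Apply Corollary~\ref{cor:exact}, or apply Proposition~\ref{prop:leak} with leakage $\min\{\delta,1/20\}$, which preserves $(\mathrm C_1)$.

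For the lower bounds we may assume $M\ge10$, since $(\mathrm C_1)$ needs at least one copy. We may also assume $S\le\sqrt M$, since $\delta^{-2}\ln(1+\delta^2\sqrt M)\le\sqrt M$.

Given $J=j$, the law of $\cD\setminus F_j$ depends on $(u,t)$ only through $u+t$. Indeed, every list other than $j$ has lost a share, so its remaining shares are uniform and independent of the rest of the retained data. The shares of list $j$ and the probe are generated from the pairs $(\kappa_{j,b},\sigma_b)$. After averaging over the types, these pairs are independent, and each consists of a random key and an independent sign with mean $(u+t)/2$. We can therefore couple the experiments $(u,t)$ and $(u+t,0)$ so that $J$ and the retained data agree. By $(\mathrm C_2)$, the two answers are within total variation $2\delta$, and
\begin{equation}
|h(u,t)-h(u+t,0)|\le4\delta\quad\text{if }|u+t|\le1.
\label{eq:hide}
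\end{equation}

If $u+t=1$, Hoeffding's inequality gives $v_J\ge1/4$ except with probability $e^{-d^2/32}\le1/20$. Then $(\mathrm C_1)$ and Proposition~\ref{prop:network} give $h(u,t)\ge1/2$. In the same way, $h(u,t)\le-1/2$ if $u+t=-1$.

Let $m=\max\{1,\lfloor\min\{1/(16\delta),M^{1/4}\}\rfloor\}$, with $1/0=\infty$. If $m\ge2$, move $u$ from $-1$ to $1$ in $2m$ steps of size $t=1/m$. Bounding each step by Eqs.~\eqref{eq:blind} and~\eqref{eq:hide} gives
\[
1\le h(1,0)-h(-1,0)\le8m\delta+\frac{24Se^{S/(2m^2)}}{\sqrt M}+\frac{2mS^2}{M^2}.
\]
The first term on the right is at most $1/2$, and the last is at most $2S/\sqrt M$. Hence
\begin{equation}
Se^{S/(2m^2)}\ge\sqrt M/52.
\label{eq:last}
\end{equation}
If $m=1$, the same inequality follows from $h(0,1)-h(0,-1)\ge1$ and two applications of Eq.~\eqref{eq:blind}.

Since $xe^{x/2}\le e^x-1$ for $x\ge0$, Eq.~\eqref{eq:last} implies
\[
S\ge m^2\ln\Bigl(1+\frac{\sqrt M}{52m^2}\Bigr).
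\]
For $\delta\le M^{-1/4}$ we have $m^2=\Theta(\sqrt M)$, and the bound is $\Omega(\sqrt M)$. For larger $\delta$ we have $m=\Theta(1/\delta)$, and the bound has the order of the left side of Eq.~\eqref{eq:main}.
\end{proof}

By \textbf{Theorem}~\ref{thm:lower}, the three tasks on this network have different costs. Learning takes $\Theta(1)$ copies, answering every request accurately takes $\Theta(\log M)$, and answering without a trace of the deleted data takes $\Theta(\sqrt M)$. These copies belong to a state that is never deleted. They are needed because the data of other nodes determine how that state is measured.

The last result shows that joint measurements are needed for any asymptotic saving over separate training. Its proof adapts the likelihood-ratio method of Chen, Cotler, Huang, and Li~\cite{CCHL}.

\begin{proposition}\label{prop:single}
If copies are measured one at a time, with only classical memory between them, the hard problem needs $\Theta(M)$ copies for every $\delta\in[0,1]$.
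\end{proposition}

\begin{proof}
Training each branch on its own copies gives $O(M)$. For the lower bound, assume $S\le M$. Apply Proposition~\ref{prop:norm} with $D=1$ to a $\frac12$-net of the unit sphere of $\mathbb R^M$ of size at most $5^M$. It yields keys with $\|\sum_j\alpha_jR_j\|\le12$ for all unit vectors $\alpha$. Use them in every block, so that $O_j=I\otimes R_j$, and fix their shares. Then $\sum_j\bra\phi O_j\ket\phi^2\le144$ for every unit vector $\phi$.

For $\sigma=\pm1$, let $\mathcal P_\sigma$ be the law of a uniform $J$ and the transcript when the probe is uniform in the $\sigma$-eigenspace of $O_J$. This space has dimension $d^3$ and projector $\Pi=(I+\sigma O_J)/2$. Let $\mathcal P_0$ be the law when each copy is replaced by the maximally mixed state. Refine all measurements to rank one. A transcript with unit vectors $\phi_1,\dots,\phi_S$ has likelihood ratio
\[
\frac{d\mathcal P_\sigma}{d\mathcal P_0}=\frac{(2d^3)^S\,\mathrm{per}\bigl(\bra{\phi_c}\Pi\ket{\phi_{c'}}\bigr)_{c,c'}}{d^3(d^3+1)\cdots(d^3+S-1)}\ge\Bigl(1-\frac{S^2}{d^3}\Bigr)Y_S,
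\]
where $Y_k=\prod_{c\le k}(1+\sigma\bra{\phi_c}O_J\ket{\phi_c})$. Here we used that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{Marcus}.

Under $\mathcal P_0$, the sequence $Y_k$ is a martingale because $O_J$ is traceless. Also $J$ is independent of the transcript, so $\E\bra{\phi_c}O_J\ket{\phi_c}^2\le144/M$. Stop the martingale when $|Y_k-1|>1/10$. The stopped value has variance $O(S/M)$, so $Y_S\ge9/10$ except with probability $O(S/M)$. Thus $\mathrm{TV}(\mathcal P_\sigma,\mathcal P_0)\le1/10+O(S/M)$. But $(\mathrm C_1)$ and Proposition~\ref{prop:network} require $\mathrm{TV}(\mathcal P_1,\mathcal P_{-1})\ge4/5$, and so $S=\Omega(M)$.
\end{proof}

\section{Performance Evaluation}
\label{sec:eval}

Our evaluation is analytical and assumes ideal gates. Table~\ref{tab:cost} lists the optimal costs on the hard problem. For a concrete count, take $50$ nodes, of which up to three may withdraw. Separate training multiplies the copies by $M=20875$. \method{} multiplies them by $4\lceil\sqrt M\rceil=580$, including the factor four for the lower visibility. A node that holds only $C$ copies at once can split the branches into groups of $C^2$ and spend $C\lceil M/C^2\rceil$ copies per shot.

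\begin{table}[t]
\centering
\caption{Optimal copies per state on the hard problem.}
\label{tab:cost}
\begin{tabular}{lll}
\toprule
Measurement & Requirement & Copies\\
\midrule
Single-copy & Learning only & $\Theta(1)$\\
Single-copy & Any leakage & $\Theta(M)$\\
Collective & $0\le\delta\le M^{-1/4}$ & $\Theta(\sqrt M)$\\
Collective & $M^{-1/5}\le\delta\le1$ & $\Theta(\delta^{-2}\log M)$\\
\bottomrule
\end{tabular}
\end{table}

\method{} saves copies and spends other resources. It holds $\lceil\sqrt M\rceil$ copies coherently during a shot, and it multiplies classical storage and communication by $M$. SHADE has neither cost, and it remains preferable when the light cone is small and a distance guarantee is enough.

The hard problem has size polynomial in $M$, and some such growth is unavoidable when the learner may be redesigned. Shadow tomography of each state over a net of the parameters gives a record that depends on that state alone. For a well-conditioned objective, retraining on the retained records is then exact with $\mathrm{poly}(P,|\cD|,1/\varepsilon)$ copies, although the net has exponential size. When a prescribed learner must be reproduced, the Pauli example after Proposition~\ref{prop:leak} shows that no polynomial bound of this kind holds.

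\section{Conclusion}
\label{sec:conclusion}

Preparing to forget quantum data exactly, for $M$ possible requests, costs a factor $\Theta(\sqrt M)$ in copies in the worst case. \method{} attains this factor for shot-based training at any depth, and no choice of learner or measurement improves it. Two refinements remain open. Our bounds differ by up to a factor $\log M$ when the leakage is slightly above $M^{-1/4}$. Our lower bound is also proved at constant accuracy, and we have not determined whether the overhead per shot can fall as the required accuracy increases.

\end{document}
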